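# On the Optimal Rate of Stochastic Approximation of an Isolated Eigenvector of the Expectation of a Gaussian Random Matrix

Claude

*Autonomous unpublished manuscript*

An eigenvector of an unknown $n\times n$ matrix is sought from independent samples with isotropic Gaussian noise of level $\sigma$, each sample being multiplied by one vector. Up to a rotation, the matrix consists of one real eigenvalue and many copies of a fixed block, which need not be symmetric or normal. For $\sigma\to\infty$ with $\sigma=n^{o(1)}$, the best adaptive algorithm needs $(\kappa+o(1))\sigma^2\log n$ samples, where $\kappa$ solves an explicit problem of plane potential theory. For fixed $\sigma$ the number is determined within a factor of two. The upper bounds are attained by a linear recursion, tuned to the block, the eigenvalue and the noise level, which stores a bounded number of vectors.

## 1. INTRODUCTION

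In signal processing and in large eigenvalue computations, a matrix $A$ is often available only through products $A_kx$ with independent samples satisfying $E\{A_k\}=A$. For symmetric samples, Oja and Karhunen [16], following Krasulina [15], studied the recursion

$$\tilde x_k=x_{k-1}+\gamma_kA_kx_{k-1},\qquad x_k=\tilde x_k/\|\tilde x_k\|. \tag{1}$$

They presented it as a stochastic version of the power method, and asked experimentally which gains are best and how many samples it needs.

With exact products, the power method is the simplest of the polynomial iterations, and the best asymptotic rate of these is given by a Green function [9]. The present paper gives the corresponding result for noisy products, with optimality among all algorithms.

The model is as follows. Up to an unknown rotation, $A$ is the direct sum of a real number $\lambda$ and many copies of a fixed real $r\times r$ matrix $B$. The only condition is that $\lambda$ is not an eigenvalue of $B$; thus $\lambda$ need not be dominant and $B$ may be defective. The samples are $A_k=A+\sigma W_k$, where $W_k$ is a normalized Gaussian matrix, symmetric or not. The eigenvector $c$ belonging to $\lambda$ is wanted.

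Write $|Y|^2=r^{-1}\operatorname{tr}Y^*Y$, and define a measure on the complex plane and a constant by

$$d\mu(z)=\frac1\pi\,\big|(zI-B)^{-2}\big|^2\,d\,\mathrm{Area}(z),\qquad 
\kappa=\inf_p\frac{\int\log^+|p|\,d\mu}{\log|p(\lambda)|}. \tag{2}$$

The infimum is over real polynomials with $|p|<1$ on the spectrum of $B$ and $|p(\lambda)|>1$. We show that if $n\to\infty$, $\sigma\to\infty$ and $\sigma=n^{o(1)}$, then

$$k=\kappa\,\sigma^2\log n \tag{3}$$

is a sharp threshold. Below it, every algorithm using one product $A_kx$ per sample returns a vector asymptotically orthogonal to $c$. Above it, $c$ is recovered by a restarted recursion

$$h_{j+1,j}\,x_{j+1}=\bar A_jx_j-\sum_{i=0}^{j}h_{ij}x_i\qquad(j=0,\dots,D-1). \tag{4}$$

Here $\bar A_jx_j$ is an average of fresh products, and $D$ depends on neither $n$ nor $\sigma$. For fixed $\sigma$, our upper and lower bounds differ by at most a factor of two.

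The constant $\kappa$ has a dual description. It is the volume of fluid that can be injected at $\lambda$, into a Hele-Shaw cell with volume element $\mu$, before the droplet becomes unbounded.

Recursion (1) with constant gain corresponds to polynomials of degree one. For symmetric $B$ and dominant $\lambda$, we show that it misses the threshold (3) unless $B$ is a multiple of the identity. The loss can be an arbitrarily large factor.

The finite-sample theory of (1) in [1, 10, 13, 14] gives bounds up to constants or logarithms, in terms of a variance and an eigenvalue gap or target accuracy. Dey [8] located a sharp transition for (1) itself in the spiked covariance model. Batches and momentum were studied in [11, 24], and the limiting differential equation for nonsymmetric $A$ in [23]. Lower bounds for all adaptive algorithms with exact products were obtained in [4, 20] for eigenvectors and in [3, 7] for linear equations. These works do not determine the optimal number of noisy products for a given $B$ and $\lambda$.

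Several ingredients below have earlier sources. Iterations built from polynomials orthogonal on a contour were used by Saad [18]. Xu et al. [24] used orthogonal polynomials to follow the noise in a momentum iteration. Yarotsky [25] described stochastic gradient methods with memory by contours in the plane. The reduction of adaptive algorithms to linear spans by rotational invariance is standard; compare [5].

The main new step is Lemma 5, which extracts a polynomial from an arbitrary algorithm and bounds its integral in (2) by the number of samples. It extends the mechanism of Carleman's resolvent inequality [2], which corresponds to $B=0$.

The results concern the Gaussian model just described, and products with $A_k^T$ are not allowed. The recursion uses knowledge of $B$, $\lambda$ and $\sigma$, as Chebyshev iteration uses spectral bounds. The lower bound holds for algorithms which have this knowledge.

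## 2. THE COST OF A POLYNOMIAL

Fix $B$ and $\lambda$ as above, and let $n=rm+1$ with $m\to\infty$. We use the following assumptions.

A1. *$A=OA^0O^T$, where $O$ is orthogonal and $A^0=\operatorname{diag}(B,\dots,B,\lambda)$ contains $m$ copies of $B$. The vector $c$ is the last column of $O$.*

A2. *$A_k=A+\sigma W_k$, with the $W_k$ independent of each other and of $O$. Either all $W_k$ have independent $N(0,1/n)$ entries, or all are symmetric with independent $N(0,1/n)$ entries above the diagonal and $N(0,2/n)$ entries on it.*

A3. *$\sigma=\sigma_n$ is bounded away from zero, and $\sigma=n^{o(1)}$.*

Under A2, for fixed $x$,

$$W_kx\sim N\big(0,\,(\|x\|^2I+\beta xx^T)/n\big), \tag{5}$$

with $\beta=0$ in the first case and $\beta=1$ in the second.

An *algorithm with $k$ samples* chooses $x_j$ and receives $A_jx_j$, for $j=1,\dots,k$, and then returns a unit vector $\hat x$. Its choices are arbitrary measurable functions of the earlier answers and of an independent random seed. There is no restriction on storage or computation.

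The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean or operator norm and the Frobenius norm. We put $|Y|=r^{-1/2}\|Y\|_F$ also for matrices made of $r\times r$ blocks. Let

$$R(z)=(zI-B)^{-1},\qquad M(z)=|R(z)|^2 .$$

Since $R'=-R^2$, we have $\Delta M=4\pi\mu$ off the spectrum of $B$.

Call a nonconstant real polynomial $p$ *admissible* if $|p|<1$ on the spectrum of $B$. If its degree is $d$, define a probability measure $\omega$ on $\Gamma=\{|p|=1\}$, and the *cost* of $p$, by

$$\int F\,d\omega=\frac1{2\pi d}\int_0^{2\pi}\sum_{p(w)=e^{i\theta}}F(w)\,d\theta,\qquad J(p)=d\int M\,d\omega . \tag{6}$$

Roots are counted with multiplicity.

LEMMA 1. *For admissible $p$, $J(p)=2\int\log^+|p|\,d\mu$.*

*Proof.* By Jensen's formula, $\log^+|p(z)|$ is the mean of $\log|p(z)-e^{i\theta}|$ over $\theta$. Its Laplacian is therefore $2\pi d\cdot\omega$. It vanishes near the spectrum, and at infinity $M=O(|z|^{-2})$ and $\nabla M=O(|z|^{-3})$. Green's identity gives
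$$2\pi J(p)=\int\log^+|p|\,\Delta M=4\pi\int\log^+|p|\,d\mu. \qquad ∎$$

Thus, with infima over admissible $p$ such that $|p(\lambda)|>1$, we may write $\kappa$ and a second constant $K(\sigma)$ as

$$\kappa=\inf_p\frac{J(p)}{2\log|p(\lambda)|},\qquad K(\sigma)=\inf_p\frac{\max\{\sigma^2J(p),\ \deg p\}}{2\log|p(\lambda)|}. \tag{7}$$

A large multiple of the characteristic polynomial of $B$ shows that both are finite. Clearly $K(\sigma)\ge\kappa\sigma^2$, and $K(\sigma)/\sigma^2\to\kappa$ as $\sigma\to\infty$. Section 5, which does not depend on Sections 3 and 4, shows that $\kappa\ge M(\lambda)>0$.

## 3. CONVERGENCE OF THE RECURSION

Fix an admissible $p$ of degree $d$ with $|p(\lambda)|>1$. Multiplication of $p$ by a number slightly below one does not increase $J(p)$ and changes $p(\lambda)$ arbitrarily little. We may therefore assume that $p'\ne0$ on $\Gamma$. Then $\Gamma$ consists of analytic Jordan curves, and $\omega$ has density $|p'|/(2\pi d)$ with respect to arc length.

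Let $\varphi_0=1,\varphi_1,\dots$ be the orthonormal polynomials of $\omega$, with positive leading coefficients. They are real, because $\omega$ is invariant under conjugation. The coefficients in (4) are defined by

$$z\varphi_j(z)=\sum_{i=0}^{j+1}h_{ij}\varphi_i(z),$$

and the length of a cycle is $D=\ell d$ for an integer $\ell$. For a polynomial $f$ put

$$\alpha(f)=\int\big|(f(w)I-f(B))R(w)\big|^2\,d\omega(w),\qquad \alpha_j=\alpha(\varphi_j).$$

LEMMA 2. *There is a constant $C$ such that $\|f(B)\|\le C$ and $\alpha(f)\le C$ for all polynomials $f$ of unit norm in $L^2(\omega)$. Moreover,*

$$\limsup_{\ell\to\infty}\ \ell^{-1}\sum_{j<D}\alpha_j\le J(p). \tag{8}$$

*Proof.* By Cauchy's formula $f(B)=(2\pi i)^{-1}\oint_\Gamma f(w)R(w)\,dw$, each entry of $f(B)$ is a bounded functional on $L^2(\omega)$. This gives the first bound, and Bessel's inequality gives $\sum_j\|\varphi_j(B)\|^2<\infty$. The second bound follows from

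$$\alpha(f)^{1/2}\le\Big(\int|f|^2M\,d\omega\Big)^{1/2}+C\|f(B)\|.$$

By the same inequality and Minkowski's inequality, (8) follows once we know that

$$D^{-1}\sum_{j<D}\int F\,|\varphi_j|^2\,d\omega\to\int F\,d\omega \tag{9}$$

for continuous $F$. This is a known type of limit; we give a trace argument in the manner of [21].

The Walsh–Lebesgue theorem [17] states that if a compact plane set has connected complement, then real parts of polynomials are dense among the real continuous functions on its boundary. It applies to $\{|p|\le1\}$. We may thus take $F$ to be a polynomial, of degree $e$ say.

Let $\mathcal P_D$ be the space of polynomials of degree less than $D$. Let $\Pi$ be the orthogonal projection onto it, and let $\Pi'$ take the remainder modulo $p^\ell$. The sum in (9) is the trace of $\Pi F$ on $\mathcal P_D$. The trace of $\Pi'F$ is

$$\ell\sum_{p(w)=0}F(w)=D\int F\,d\omega,$$

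where the equality holds because $\sum_{p(w)=\zeta}F(w)$ is a polynomial in $\zeta$.

The two operators agree on $\mathcal P_{D-e}$, so their difference has rank at most $e$. For $f\in\mathcal P_{D+e}$ we have $f-\Pi'f=p^\ell g$, where $g$ is the polynomial part of $f/p^\ell$ and has degree less than $e$. If $t$ is an eigenvalue of $B$, the coefficients of $g$ in powers of $z-t$ are

$$\frac1{2\pi i}\oint_\Gamma f(w)\,p(w)^{-\ell}(w-t)^{-j-1}\,dw .$$

Since $|p|=1$ on $\Gamma$, it follows that $\Pi'$ is bounded on $\mathcal P_{D+e}$ uniformly in $\ell$. The two traces therefore differ by $O(1)$, which proves (9). ∎

Write $\bar A_jx_j=Ax_j+e_j$ in (4). For a real polynomial $f=\sum_{j\le D}f_j\varphi_j$, put $x[f]=\sum_j f_jx_j$.

LEMMA 3. *We have*

$$x[f]=f(A)x_0+\sum_{i<D}f^{[i]}(A)e_i,\qquad f^{[i]}(z)=\int\frac{f(z)-f(w)}{z-w}\,\overline{\varphi_i(w)}\,d\omega(w), \tag{10}$$

*and $\sum_i|f^{[i]}(B)|^2=\alpha(f)$.*

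*Proof.* Formula (10) holds for $f=1$. If $\deg f<D$, then (4) gives $x[zf]=Ax[f]+\sum_if_ie_i$, while the definition gives $(zf)^{[i]}=zf^{[i]}+f_i$. Hence (10) follows by induction on the degree. The last assertion is Parseval's identity in the variable $w$. ∎

Fix $\eta\in(0,1)$. A *cycle with multiplier* $q\in\{1,2,\dots\}$ runs (4) from $x_0$, forming $\bar A_jx_j$ as the average of

$$b_j=q\,\lceil\sigma^2(\alpha_j+\eta)\rceil \tag{11}$$

fresh products. It returns $x'=x[p^\ell]$. Note that $p^\ell$ has unit norm in $L^2(\omega)$.

For a random input $x_0$ independent of the samples of the cycle, let

$$S=E\{(c^Tx_0)^2\},\qquad Y=E\{\|(I-cc^T)x_0\|^2\},$$

and define $S',Y'$ likewise from $x'$. Put $\Lambda=p(\lambda)^{2\ell}$.

LEMMA 4. *Let A1 and A2 hold and let $S,Y$ be finite. For all large $n$,*

$$Y'\le C_0Y+C_\ell S/q,\qquad S'\le\Lambda S+C_\ell(S+Y)/n. \tag{12}$$

*Moreover, $c^Tx'-p(\lambda)^\ell c^Tx_0$ has conditional mean zero and second moment at most $C_\ell(S+Y)/n$. The constants do not depend on $n,\sigma,q$ or $O$, and $C_0\ge1$ does not depend on $\ell$.*

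*Proof.* Put $v_j=\sigma^2E\{\|x_j\|^2\}/b_j$ and $v=\max_{j<D}v_j$. The $e_j$ are martingale differences, whose conditional covariances are $\sigma^2/b_j$ times those in (5). The projection $cc^T$ commutes with $A$. For $f$ of unit norm and degree at most $D$, Lemmas 2 and 3 therefore give

$$E\{\|(I-cc^T)x[f]\|^2\}\le CY+(1+r/n)\,\alpha(f)\,v, \tag{13}$$

$$E\{(c^Tx[f]-f(\lambda)c^Tx_0)^2\}\le C_\ell v/n. \tag{14}$$

The difference inside (14) has conditional mean zero. Taking $f=\varphi_j$ and using (11), we obtain

$$q(\alpha_j+\eta)v_j\le E\{\|x_j\|^2\}\le CY+C_\ell S+(\alpha_j+C_\ell/n)v .$$

Choose $j$ with $v_j=v$. For large $n$ it follows that $v\le2(CY+C_\ell S)/(q\eta)$. Substitution in (13) and (14), with $f=p^\ell$, proves the lemma. ∎

THEOREM 1. *Let A1 and A2 hold. Let $p$ be admissible with $|p(\lambda)|>1$, and let $\delta>0$. There is a restarted recursion (4), storing a number of vectors independent of $n$ and $\sigma$, which for large $n$ uses at most*

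$$(1+\delta)\,\frac{\sigma^2J(p)+\deg p}{2\log|p(\lambda)|}\,\log n$$

*samples and satisfies $(c^T\hat x)^2\to1$ in probability, uniformly in $O$ and $\sigma>0$.*

*Proof.* Choose $\ell$ so large that

$$\Lambda\ge2C_0,\qquad \log C_0\le\eta\log\Lambda,\qquad \sum_{j<D}\alpha_j\le\ell J(p)+\eta D.$$

Start from $x_0\sim N(0,I/n)$. Run $t=\lceil\log n/\log(\Lambda/C_0)\rceil$ cycles with multiplier one, then $t'=\lceil(\log n)^{1/3}\rceil$ cycles with multiplier $t'$, and normalize the result. The number of samples is at most

$$(t+t'^2)\,\ell\,\big[\sigma^2(J(p)+2\eta d)+d\big].$$

This satisfies the stated bound if $\eta$ is small.

Let $S_i,Y_i$ be the moments after $i$ cycles, and put $T=t+t'$. In the rest of the proof, constants may depend on $\ell$. If $G$ is a constant with $G(\Lambda-C_0)\ge C_\ell$, then (12) gives

$$S_{i+1}+GY_{i+1}/n\le(\Lambda+C/n)(S_i+GY_i/n). \tag{15}$$

As $S_0=1/n$ and $Y_0\le1$, we get $S_i\le C\Lambda^i/n$ for $i\le T$. The first inequality of (12) now yields $Y_t\le C_0^t+C\Lambda^t/n\le C\Lambda^t/n$, and then

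$$Y_T\le C(2^{-t'}+1/t')\,\Lambda^T/n=o(\Lambda^T/n). \tag{16}$$

It remains to bound the component along $c$ from below. The unnormalized output is $\Phi x_0$, where the random matrix $\Phi$ is independent of $x_0$. Apply (12) and (15) with the starting vector $c$ in place of $x_0$. This gives $S_i+Y_i\le C\Lambda^i$. By the last part of Lemma 4, $c^T\Phi c/p(\lambda)^{\ell T}$ has mean one and variance $O(T/n)$.

Hence $\|\Phi^Tc\|^2\ge\Lambda^T/2$ with probability tending to one. Given $\Phi$, the variable $c^T\Phi x_0$ is centered normal with variance $\|\Phi^Tc\|^2/n$. Together with (16), this shows that $\|(I-cc^T)\Phi x_0\|/|c^T\Phi x_0|\to0$ in probability. ∎

## 4. A LOWER BOUND FOR ALL ALGORITHMS

We begin with a deterministic inequality. For a matrix polynomial $P(z)=\sum P_jz^j$, write $P(B)=\sum P_j\otimes B^j$.

LEMMA 5. *Let $L,X$ be real $N\times N$ matrices such that $\det(L-zX)$ is a nonzero constant. Let $P(z)=(L-zX)^{-1}$, which is a matrix polynomial, and suppose that*

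$$|P(B)(v\otimes I)|\le a\|v\|\qquad(v\in\mathbb R^N). \tag{17}$$

*Let $\eta>0$ satisfy $\varepsilon=\eta ar\|B\|<1$. Then there is an admissible polynomial $p$ with*

$$p(1)=\eta\|P(1)\|,\qquad \deg p\le\operatorname{rank}X+1,\qquad J(p)\le\frac{a^2(\|X\|_F+\eta)^2}{(1-\varepsilon)^2}. \tag{18}$$

*Proof.* Choose real unit vectors $u,v$ with $u^TP(1)v=\|P(1)\|$, and put

$$p(z)=\eta z\,u^TP(z)v .$$

This polynomial is nonconstant, since $p(0)=0<p(1)$.

Every vector of $\mathbb R^N\otimes\mathbb R^r$ has the form $\sum_iv_i\otimes\mathbf e_i$, with $\mathbf e_i$ the coordinate vectors. By (17), $\|P(B)(v_i\otimes\mathbf e_i)\|\le a\sqrt r\,\|v_i\|$. Hence $\|P(B)\|\le ar$. Restriction to an eigenvector of $B$ gives $\|P(t)\|\le ar$ for each eigenvalue $t$. Thus $|p(t)|\le\varepsilon$, and $p$ is admissible.

Now let $X_\theta=X+\eta e^{-i\theta}vu^T$ and $T_\theta=L^{-1}X_\theta$. The determinant formula for a rank-one perturbation gives

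$$\det(I-zT_\theta)=1-e^{-i\theta}p(z).$$

So the nonzero eigenvalues of $T_\theta$ are the reciprocals of the roots of $p(w)=e^{i\theta}$. In particular, $\deg p\le\operatorname{rank}X+1$. Consider

$$Y_\theta=(I-T_\theta\otimes B)^{-1}(T_\theta\otimes I)=\big[I-\eta e^{-i\theta}P(B)(vu^T\otimes B)\big]^{-1}P(B)(X_\theta\otimes I).$$

The second expression, with (17) applied to each column of $X$ and of $vu^T$, gives

$$|Y_\theta|\le a(\|X\|_F+\eta)/(1-\varepsilon).$$

In the first expression, bring $T_\theta$ to triangular form by a unitary similarity. Then $Y_\theta$ becomes block triangular with the same Frobenius norm. The diagonal block belonging to an eigenvalue $1/w$ is $w^{-1}(I-B/w)^{-1}=R(w)$. Therefore

$$\sum_{p(w)=e^{i\theta}}M(w)\le|Y_\theta|^2 .$$

Averaging over $\theta$ and using (6) proves (18). ∎

The next two lemmas produce the matrices $L$ and $X$ from an arbitrary algorithm. We may assume that its queries are unit vectors, and we write $x_{k+1}=\hat x$.

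LEMMA 6. *Let A1 and A2 hold with $\beta=0$, let $O$ be Haar distributed, and let $2k+1\le n$. On an extension of the probability space there are independent $N(0,I/n)$ vectors $g_1,\xi_1,\dots,g_k,\xi_k,g_{k+1}$ such that the rotated queries $x_j^0=O^Tx_j$ and answers $y_j=O^TA_jx_j$ satisfy*

$$y_j=A^0x_j^0+\sigma\xi_j,\qquad x_j^0\in\operatorname{span}(g_1,y_1,\dots,g_{j-1},y_{j-1},g_j). \tag{19}$$

*Proof.* Put $U_0=\{0\}$. At step $j$ choose, as a function of the algorithm's history, a unit vector $h_j\perp U_{j-1}$ with $x_j\in U_{j-1}+\mathbb Rh_j$. Let $U_j$ be spanned by $U_{j-1}$, $h_j$ and $A_jx_j$.

Let $\mathcal F_j$ be generated by the seed, the first $j$ answers, the restriction of $O^T$ to $U_j$, and $g_1,\xi_1,\dots,g_j,\xi_j$. We construct these vectors inductively, and show that, given $\mathcal F_j$, the matrix $O$ is uniform subject to that restriction.

Suppose this holds for $j-1$, and put $V=O^TU_{j-1}$. Then $O^Th_j$ is conditionally uniform on the unit sphere of $V^\perp$. Take an auxiliary $N(0,I/n)$ vector, keep its component in $V$, and turn its component in $V^\perp$ into the direction $O^Th_j$. The result $g_j$ is $N(0,I/n)$ and independent of $\mathcal F_{j-1}$.

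By (5), $\xi_j=O^TW_jx_j$ is $N(0,I/n)$ and independent of $O$ and of everything earlier. Once $g_j$ and $\xi_j$ are revealed, $y_j$ is determined. The answer $Oy_j$ then reveals the image under $O$ of one known vector, which leaves $O$ uniform subject to the enlarged restriction. Finally, $O^TU_j$ is spanned by $g_1,y_1,\dots,g_j,y_j$. This completes the induction. ∎

LEMMA 7. *Let $N=n^{o(1)}$, and let $Z=(z_1\cdots z_N)$ have independent $N(0,I/n)$ columns. There are numbers $a_n\to1$ such that the following holds with probability tending to one. For all real polynomials $p_1,\dots,p_N$, the vector $x=\sum_lp_l(A^0)z_l$ and its last coordinate $x^{(n)}$ satisfy*

$$\sum_l|p_l(B)|^2\le a_n^2\|x\|^2,\qquad (x^{(n)})^2\le n^{-1+o(1)}\sum_lp_l(\lambda)^2. \tag{20}$$

*The same is true after any perturbation of $Z$ of Frobenius norm at most $n^{-1/2+o(1)}$.*

*Proof.* Arrange the first $rm$ rows of $Z$ in an $rN\times m$ matrix $G$, with one column for each copy of $B$. The first $rm$ coordinates of $x$ are the entries of $FG$, where $F=(p_1(B)\cdots p_N(B))$.

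By [6], the least singular value of $\sqrt n\,G$ is at least $\sqrt m-\sqrt{rN}-s$ with probability at least $1-e^{-s^2/2}$. Take $s=\log n$.Then $\|x\|^2\ge(1-o(1))r^{-1}\|F\|_F^2$, which is the first inequality. The last row of $Z$ has squared norm at most $N\log n/n$ with probability tending to one, so the Cauchy–Schwarz inequality gives the second. A perturbation changes the singular values of $G$ and the norm of the last row by at most its Frobenius norm. ∎

THEOREM 2. *Let A1 to A3 hold with $O$ Haar distributed, and let $0<\theta<1$. Every algorithm with $k\le\theta K(\sigma)\log n$ samples satisfies*

$$(c^T\hat x)^2\le n^{\theta-1+o(1)}$$

*with probability tending to one.*

*Proof.* By (5), an answer with $\beta=1$ can be simulated from one with $\beta=0$ by adding independent noise along the query. So assume $\beta=0$. Shifting $B$ and $\lambda$ by the same scalar changes neither the problem nor $K(\sigma)$, so assume also $\lambda=1$.

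Apply Lemma 6 with $N=2k+1=n^{o(1)}$. The vectors $g_1,y_1,\dots,g_{k+1}$ are almost surely linearly independent. Gram–Schmidt orthonormalization gives

$$(g_1,\ y_1/\sigma,\ \dots,\ g_k,\ y_k/\sigma,\ g_{k+1})=QL,$$

with $Q^TQ=I$ and $L$ upper triangular and invertible.

Let $X$ have $Q^Tx_j^0/\sigma$ as column $2j$, and zero odd columns. By (19), $X$ is strictly upper triangular, so $\det(L-zX)$ is a nonzero constant. Also

$$\|X\|_F^2=k/\sigma^2,\qquad \operatorname{rank}X\le k,\qquad Z:=(g_1,\xi_1,\dots,g_{k+1})=QL-A^0QX. \tag{21}$$

Write $P(z)=(L-zX)^{-1}=\sum P_jz^j$. Since $LP_0=I$ and $LP_j=XP_{j-1}$ for $j\ge1$, the last equation in (21) gives $\sum_j(A^0)^jZP_j=Q$. In other words,

$$Qv=\sum_lp_l(A^0)z_l,\qquad\text{where } (p_l(z))_l=P(z)v .$$

As $\|Qv\|=\|v\|$, the first inequality of (20) is (17) with $a=a_n$. As $O^T\hat x=Qv$ for some unit vector $v$, the second gives

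$$(c^T\hat x)^2\le n^{-1+o(1)}\|P(1)\|^2. \tag{22}$$

Take the polynomial $p$ of Lemma 5 with $\eta=1/\log n$. By (7), (18), (21) and $K(\sigma)\ge\kappa\sigma^2$,

$$2\log p(1)\le\frac{\max\{(1+o(1))(\sqrt k+\eta\sigma)^2,\ k+1\}}{K(\sigma)}\le(\theta+o(1))\log n .$$

The first inequality is trivial when $p(1)\le1$. Since $\|P(1)\|=p(1)\log n$, the theorem follows from (22). ∎

We can now state the main result.

THEOREM 3. *Let A1 to A3 hold, and let $\theta>0$ be fixed.*

(i) *Suppose $\sigma\to\infty$. If $\theta<1$ and $O$ is Haar distributed, then every algorithm with at most $\theta\kappa\sigma^2\log n$ samples has $(c^T\hat x)^2\to0$ in probability. If $\theta>1$, then a restarted recursion (4), with at most that many samples and a bounded number of stored vectors, has $(c^T\hat x)^2\to1$ in probability for every $O$.*

(ii) *Suppose $\sigma$ is fixed. The first assertion holds with $K(\sigma)$ in place of $\kappa\sigma^2$, and the second with $2K(\sigma)$.*

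*Proof.* The negative assertions follow from Theorem 2. For the positive ones, apply Theorem 1 to a fixed polynomial nearly attaining the appropriate infimum in (7). In case (i), its degree is $o(\sigma^2)$. ∎

*Remark.* When $\beta=0$, the products of one sample with $s$ orthonormal vectors have independent errors. The lower bound then applies also to block algorithms, with $k$ replaced by the total number of products.

## 5. DETERMINATION OF THE CONSTANT

Each polynomial gives an upper bound for $\kappa$. We now derive a dual formula, which gives lower bounds. Let $\mu_L$ be the restriction of $\mu$ to the points of $\{|z|\le L\}$ at distance at least $1/L$ from the spectrum of $B$.

LEMMA 8. *There is a constant $C$ such that, for all large $L$ and every nonzero real polynomial $p$,*

$$\kappa\log|p(\lambda)|\le\Big(1+\frac C{\log L}\Big)\int\log^+|p|\,d\mu_L .$$

*Proof.* Put $g=\log^+|p|$ and $\mathcal I=\int g\,d\mu_L$. As $g$ is nonnegative and subharmonic, its circular means increase with the radius. On any disc, $g$ is at most three times its mean over the concentric circle of twice the radius. The density of $\mu$ is at least $(\pi r)^{-1}|z-t|^{-4}$ for every eigenvalue $t$, and is $O(|z|^{-4})$ at infinity.

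Integration over $2/L\le|z-t|\le4/L$ shows that $g\le\varepsilon:=C\mathcal I/L^2$ within distance $1/L$ of the spectrum. Integration over $\sqrt L\le|z|\le L$ shows that, for some $\rho$ with $\sqrt L\le4\rho\le L$, the mean of $g$ on $|z|=4\rho$ is at most $C\mathcal I\rho^2/\log L$. Hence

$$g\le H:=3C\mathcal I\rho^2/\log L\qquad\text{on }|z|\le2\rho .$$

For an integer $N$, let $f=(e^{-\varepsilon}p)^N$, and let $q$ be its Taylor polynomial at zero of degree $e=\lceil NH/\log2\rceil$. Cauchy's estimates give $|f-q|\le\exp(NH)\,2^{-e}\le1$ on $|z|\le\rho$.

Consequently $|q/3|<1$ within distance $1/L$ of the spectrum, and $\log^+|q/3|\le Ng$ on $|z|\le\rho$. Outside this disc, the maximum principle gives $\log^+|q/3|\le NH+e\log(|z|/\rho)$. By (2),

$$\kappa\log|q(\lambda)/3|\le N\mathcal I+C(NH+1)/\rho^2 .$$

If $\log|p(\lambda)|>\varepsilon$, divide by $N$ and let $N\to\infty$. This gives $\kappa(\log|p(\lambda)|-\varepsilon)\le\mathcal I+CH/\rho^2$. In the opposite case the same inequality is trivial. The lemma follows. ∎

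THEOREM 4. *The constant $\kappa$ is the supremum of the numbers $t\ge0$ for which there is an integrable function $u\ge0$ of compact support satisfying*

$$\Delta u\le\mu-t\,\delta_\lambda \tag{23}$$

*in the sense of distributions off the spectrum of $B$.*

*Proof.* Suppose that $u$ exists, and let $p$ be admissible. Let $g$ be a mollification of $\log^+|p|$ at a small scale. It is smooth, subharmonic, nonnegative, and zero near the spectrum. Test (23) against $g$ times a cutoff equal to one near $\lambda$ and near the support of $u$. This gives

$$0\le\int u\,\Delta g\le\int g\,d\mu-t\,g(\lambda).$$

Letting the scale tend to zero, we obtain $t\le\kappa$.

Conversely, let $0<t<\kappa$. Let $\mathcal H$ be the convex cone generated by the functions $\log|p|$, with $p$ real and $p(\lambda)\neq0$. For a sufficiently large $L$, Lemma 8 gives

$$t\,h(\lambda)\le\int h^+d\mu_L=\max_{0\le\nu\le\mu_L}\int h\,d\nu\qquad(h\in\mathcal H).$$

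Indeed, combinations with rational coefficients are multiples of a single $\log|p|$, and the others follow by continuity.

The densities $d\nu/d\mu_L$ form a convex weak-* compact subset of $L^\infty(\mu_L)$. The expression $\int h\,d\nu-t\,h(\lambda)$ is affine in each variable and continuous in $\nu$. By the minimax theorem [22], a single $\nu\le\mu_L$ satisfies $t\,h(\lambda)\le\int h\,d\nu$ for all $h\in\mathcal H$. Constant polynomials show that $\nu$ has mass $t$. After averaging with its mirror image, $\nu$ is invariant under conjugation.

The choice $p(z)=(z-w)(z-\bar w)$ now shows that

$$u(w)=\frac1{2\pi}\Big(\int\log|z-w|\,d\nu(z)-t\log|\lambda-w|\Big)\ge0 .$$

This function is harmonic near infinity and tends to zero there. By the minimum principle it vanishes outside a compact set. Finally, $\Delta u=\nu-t\delta_\lambda$, which gives (23). ∎

Inequality (23) is the usual weak formulation of Hele-Shaw flow with a weight [12, 19]. The region filled at time $t$ is the set where its least nonnegative solution is positive. This is the interpretation of $\kappa$ given in Section 1.

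COROLLARY. $\kappa\ge M(\lambda)=r^{-1}\|(\lambda I-B)^{-1}\|_F^2$.

*Proof.* Let $0<t<M(\lambda)$, and put $s(z)=|R(z)-R(\lambda)|^2/t$. Let $\chi(x)=x$ for $x\le0$ and $\chi(x)=e^x-1$ for $x\ge0$. The function

$$u=\frac t{4\pi}\big(s-1-\chi(\log s)\big)$$

is nonnegative. It vanishes where $s\ge1$, hence near infinity and near the spectrum.

Off the spectrum, $\log s$ is subharmonic, and it equals $2\log|z-\lambda|+O(1)$ near $\lambda$. Since $\chi$ is convex and increasing, $\Delta\chi(\log s)\ge4\pi\delta_\lambda$. Also $\Delta s=4\pi\mu/t$. Thus (23) holds. ∎

In particular, the eigenvalues alone do not determine the threshold. If $\lambda=1$ and $B$ is the $2\times2$ matrix whose only nonzero entry is $h$, above the diagonal, then $\kappa\ge1+h^2/2$.

## 6. SOME COMPARISONS WITH THE BASIC ALGORITHM

We return to the symmetric setting of [16] by adding one assumption.

A4. *$B$ is symmetric, with eigenvalues $t_r\le\dots\le t_1<\lambda$.*

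Define

$$\kappa_1=\min_{t_1<a<\lambda}\ \frac1{4r(\lambda-a)}\sum_{i=1}^r\frac1{a-t_i}. \tag{24}$$

LEMMA 9. *Under A4, $\kappa_1$ is the infimum defining $\kappa$ restricted to polynomials of degree one. Moreover, $\kappa=\kappa_1$ if and only if $B$ is a multiple of the identity.*

*Proof.* Up to sign, a competing polynomial of degree one is $p=(z-z_0)/\rho$, with $a=z_0+\rho\in(t_1,\lambda)$. The Poisson formula gives

$$J(p)=\frac1r\sum_i\frac1{\rho^2-(t_i-z_0)^2}\ge\frac1{2\rho r}\sum_i\frac1{a-t_i}, \tag{25}$$

while $\log|p(\lambda)|\le(\lambda-a)/\rho$. Both estimates are asymptotically exact as $\rho\to\infty$ with $a$ fixed. This proves the first assertion.

If $B=t_1I$, then $\kappa_1=(\lambda-t_1)^{-2}=M(\lambda)$, so $\kappa=\kappa_1$ by the Corollary.

Suppose that the $t_i$ are not all equal. Let $a$ attain (24), and put $c_i=1/(4r(a-t_i)^2)$. The value of the minimum and the vanishing of the derivative there give

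$$\sum_ic_i=\kappa_1,\qquad\sum_ic_i(2a-t_i)=\kappa_1\lambda. \tag{26}$$

The map $z\mapsto1/(z-t_i)$ has Jacobian $|z-t_i|^{-4}$. It takes the half-plane $\operatorname{Re}z>a$ onto a disc of radius $1/(2(a-t_i))$, and takes $2a-t_i$ to the center. Hence

$$\int_{\operatorname{Re}z>a}h\,d\mu=\sum_ic_i\,h(2a-t_i) \tag{27}$$

for every integrable harmonic function $h$ on the half-plane.

Fix a real $w<t_r$, and put $h_\varepsilon=\operatorname{Re}z-a+\varepsilon\log|z-w|$ for small rational $\varepsilon>0$. This is the limit, as the integer $N$ grows, of

$$N\log|1+(z-a)/N|+\varepsilon\log|z-w|.$$

These functions are positive multiples of $\log|p|$ for real polynomials $p$. They are negative on a fixed neighborhood of the spectrum and are bounded above by $C(1+|z|)$. By (2) and dominated convergence, $\kappa h_\varepsilon(\lambda)\le\int h_\varepsilon^+d\mu$.

Differentiation at $\varepsilon=0$, with (26) and (27), gives

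$$\int h_\varepsilon^+d\mu-\kappa_1h_\varepsilon(\lambda)=\varepsilon\Big(\sum_ic_i\log(2a-t_i-w)-\kappa_1\log(\lambda-w)\Big)+o(\varepsilon).$$

The bracket is negative by (26) and the strict concavity of the logarithm. Thus $\kappa<\kappa_1$. ∎

THEOREM 5. *Let A1 to A4 hold, and let $0<\theta<1$. Run (1) from a uniformly random unit vector, with any deterministic constant gain $\gamma=\gamma(n)\ne0$, for $k\le\theta\kappa_1\sigma^2\log n$ steps. Then $(c^Tx_k)^2\to0$ in probability. In particular, if $\sigma\to\infty$ and $B$ is not a multiple of the identity, no such gain attains the threshold (3).*

*Proof.* Take $O=I$, omit the normalization, and start from $x_0=z_0\sim N(0,I/n)$. Put $z_l=W_lx_{l-1}/\|x_{l-1}\|$, $\rho_0=1$ and $\rho_l=\gamma\sigma\|x_{l-1}\|$. Then

$$x_j=\sum_{l\le j}\rho_l(I+\gamma A^0)^{j-l}z_l.$$

By (5), the $z_l$ are independent $N(0,I/n)$ vectors if $\beta=0$. If $\beta=1$, they differ from such vectors by a perturbation allowed in Lemma 7, with probability tending to one. So we may assume (20).

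Let $E_j\in\mathbb R^r$ have entries $\sum_{l\le j}\rho_l^2(1+\gamma t_i)^{2(j-l)}$, and let $\mathbf 1$ be the vector of ones. By (20), $\|x_j\|^2\ge\mathbf 1^TE_j/(a_n^2r)$. Hence, entry by entry,

$$E_{j+1}\ge HE_j,\qquad H=\operatorname{diag}\big((1+\gamma t_i)^2\big)+\frac{\gamma^2\sigma^2}{a_n^2r}\mathbf 1\mathbf 1^T .$$

Let $h$ be the largest eigenvalue of $H$. This matrix is positive semidefinite and has a positive leading eigenvector, so $\mathbf 1^TH^j\mathbf 1\ge h^j$. Since $E_l\ge\rho_l^2\mathbf 1$, we obtain $\|x_k\|^2\ge\rho_l^2h^{k-l}/(a_n^2r)$ for every $l\le k$. With $p(z)=(1+\gamma z)/\sqrt h$, the second inequality of (20) gives

$$(c^Tx_k)^2/\|x_k\|^2\le n^{-1+o(1)}\max\{1,\ p(\lambda)^{2k}\}.$$

The number $h$ exceeds every $(1+\gamma t_i)^2$, and its eigenvalue equation reads

$$\frac{\gamma^2\sigma^2}{a_n^2r}\sum_i\frac1{h-(1+\gamma t_i)^2}=1 .$$

Thus $p$ is admissible, and $J(p)=a_n^2/\sigma^2$ by the equality in (25). Lemma 9 gives $2k\log|p(\lambda)|\le(\theta+o(1))\log n$, which proves the first assertion. The second follows from $\kappa<\kappa_1$. ∎

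The difference can be large. Let $B=\operatorname{diag}(1,0,\dots,0)$ with $r$ large but fixed, and let $\lambda=1+\delta$ with $\delta=r^{-1/2}$. The zero eigenvalues in (24) give

$$\kappa_1\ge(1-\delta)/(4\delta).$$

On the other hand, take $p(z)=2z^N(z-1)/\delta$ with $N=\lceil\log_2(4/\delta)\rceil$. Then $|p|<1$ on the discs $|z|\le1/2$ and $|z-1|\le\delta/4$, so $M\le20$ on $\{|p|=1\}$. Since $p(\lambda)\ge2$, formulas (6) and (7) give

$$\kappa\le15(N+1).$$

In this example, the number of samples needed by (1) with constant gain grows at least in proportion to the inverse gap $1/\delta$. At large noise, the optimal number grows at most in proportion to $\log(1/\delta)$.
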